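# Embedding Label Constraints with a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirzazadeh, Ravanbakhsh, Ding and Schuurmans showed that linear constraints on a semidefinite score model enforce implication and mutual exclusion between labels on every input, so that inference can be dropped from multilabel prediction and large margin training. This note gives a simpler proof with the same hypotheses and constants. Both embedding theorems follow from evaluating the model's quadratic form at one point on the line through two label vectors: the midpoint for exclusion, and a point outside the segment for implication. The argument needs no matrix factorization, square root, Cauchy–Schwarz or triangle inequality, or case analysis. The two equivalences that remove inference then follow from one thresholding argument.

## 1 Introduction

In multilabel classification the labels are often logically related: one may imply another, or two may be incompatible. A predictor can respect such relationships by searching over consistent labellings [2], but it must then repeat the search for every input. Mirzazadeh et al. [5], building on convex co-embedding [4], proved that the search is unnecessary when the parameters of a quadratic score model satisfy certain convex constraints. Their main result is a pair of embedding theorems, one for implication and one for mutual exclusion [5, Theorems 3 and 4].

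This note derives both theorems directly from the definition of a positive semidefinite matrix. The idea is that the quadratic form is nonnegative at *every* affine combination of two label vectors, although the model only evaluates it at the labels themselves. Each combination gives a linear inequality between the two scores, and each theorem needs just one of these inequalities.

The closest earlier argument is that of [5], which factors the parameter matrix to obtain a Euclidean embedding and then treats the two relationships separately. Later work represents labels by balls or related regions, using containment for implication [7, 9] and disjointness for exclusion [9]. Those papers study different models, but their viewpoint suggests a shorter proof of the theorems of [5] through the triangle inequality. Section 5 compares the present proof with both routes. Other work expresses the two relationships as linear inequalities between scores and penalizes violations [3]. The proof below shows that the constraints of [5] enforce inequalities of this kind on all inputs.

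The ingredients are classical. The identity behind Lemma 1 is Stewart's theorem in vector form, a standard Hilbert space identity [1, Chapter 2]. Its midpoint case gives the inequality already used for exclusion in [5], and its exterior case is a weighted form of Young's inequality. Proving one quadratic inequality from another with a multiplier is the easy direction of the S-lemma [6]. The contribution here is to observe that the constraints of [5] already specify the multiplier, which reduces each theorem to a substitution. None of the proofs relies on a cited result.

## 2 Background

Each input $\mathbf{x}\in\mathcal{X}$ receives label scores $s_1(\mathbf{x}),\dots,s_\ell(\mathbf{x})$. A collection of implications $y_j\Rightarrow y_k$ and exclusions $\neg y_j\vee\neg y_k$ is given, and $\mathcal{Y}\subseteq\{0,1\}^\ell$ is the set of labellings that satisfy all of them. Prediction requires solving

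$$\max_{\mathbf{y}\in\mathcal{Y}}\ \sum_k y_k s_k(\mathbf{x}). \tag{1}$$

Given examples $(\mathbf{x}_i,\mathbf{t}_i)$ and a margin $\delta\ge0$ per label, the structured large margin loss [8] is

$$\sum_i\ \max_{\mathbf{y}\in\mathcal{Y}}\ \sum_k\Big(\delta|y_k-t_{ik}|+(y_k-t_{ik})s_k(\mathbf{x}_i)\Big). \tag{2}$$

Eliminating *inference* means showing that the maximizations in (1) and (2) can be carried out one label at a time.

## 3 Embedding Label Constraints

Call the two labels in a given relationship 1 and 2. Following [5], the conditions to be enforced on their scores are

$$\text{Implication:}\qquad s_1(\mathbf{x})\ge-\delta\ \Rightarrow\ s_2(\mathbf{x})\ge\delta\qquad\forall\mathbf{x}\in\mathcal{X}, \tag{3}$$

$$\text{Mutual exclusion:}\qquad s_1(\mathbf{x})<-\delta\ \text{ or }\ s_2(\mathbf{x})<-\delta\qquad\forall\mathbf{x}\in\mathcal{X}. \tag{4}$$

### 3.1 Score Model

Let $\phi$ be an arbitrary input feature map and let $\psi_k$ be the feature vector of label $k$. The model of [5, Equation (8)] is

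$$s_k(\mathbf{x})=\gamma_k-\begin{bmatrix}\phi(\mathbf{x})\\ \psi_k\end{bmatrix}^{\top}\theta\begin{bmatrix}\phi(\mathbf{x})\\ \psi_k\end{bmatrix},\qquad \theta=\begin{bmatrix}P&A\\A^\top&Q\end{bmatrix}, \tag{5}$$

where $\gamma_k\in\mathbb{R}$ and $\theta$ is symmetric. Write

$$D=(\psi_1-\psi_2)^\top Q(\psi_1-\psi_2).$$

When expanded, $D$ is the four-term expression that appears in the constraints of [5].

**Lemma 1** *If $\theta\succeq0$, then for all $\mathbf{x}\in\mathcal{X}$ and all $\lambda\in\mathbb{R}$,*

$$(1-\lambda)s_1(\mathbf{x})+\lambda s_2(\mathbf{x})\ \le\ (1-\lambda)\gamma_1+\lambda\gamma_2-\lambda(1-\lambda)D. \tag{6}$$

*Proof:* Let $q(v)=v^\top\theta v$, $z=(\phi(\mathbf{x}),\psi_1)$ and $w=(0,\psi_2-\psi_1)$. Then

$$0\ \le\ q(z+\lambda w)\ =\ (1-\lambda)\,q(z)+\lambda\,q(z+w)-\lambda(1-\lambda)\,q(w),$$

since both sides of the equality expand to $q(z)+2\lambda z^\top\theta w+\lambda^2q(w)$. Substitute $q(z)=\gamma_1-s_1(\mathbf{x})$, $q(z+w)=\gamma_2-s_2(\mathbf{x})$ and $q(w)=D$. ∎

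### 3.2 Embedding Implication Constraints

**Theorem 2** ([5, Theorem 3]) *In the model (5), let $\theta\succeq0$, $\delta\ge0$ and $\alpha>0$. Then (3) holds whenever*

$$\gamma_1+\delta+(1+\alpha)D\le\gamma_2-\delta\qquad\text{and}\qquad\left(\tfrac{\alpha}{2}\right)^2D\ge\gamma_1+\delta. \tag{7}$$

*Proof:* Put $\beta=\alpha/2$. Take $\lambda=-\beta$ in (6) and add $(1+2\beta)\delta$ to both sides:

$$
\begin{aligned}
(1+\beta)\big(s_1(\mathbf{x})+\delta\big)-\beta\big(s_2(\mathbf{x})-\delta\big)
&\le(1+\beta)(\gamma_1+\delta)-\beta(\gamma_2-\delta)+\beta(1+\beta)D\\
&=\beta\big[\gamma_1+\delta+(1+2\beta)D-(\gamma_2-\delta)\big]+\big[\gamma_1+\delta-\beta^2D\big].
\end{aligned}
$$

Both brackets are nonpositive by (7), so $s_1(\mathbf{x})+\delta\ge0$ forces $s_2(\mathbf{x})-\delta\ge0$. ∎

### 3.3 Embedding Mutual Exclusion Constraints

**Theorem 3** ([5, Theorem 4]) *In the model (5), let $\theta\succeq0$ and $\delta\ge0$. Then (4) holds whenever*

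$$\tfrac12D>\gamma_1+\gamma_2+2\delta. \tag{8}$$

*Proof:* Taking $\lambda=\frac12$ in (6) gives $s_1(\mathbf{x})+s_2(\mathbf{x})\le\gamma_1+\gamma_2-\frac12D<-2\delta$, so one of the two scores is below $-\delta$. ∎

## 4 Properties

It remains to remove inference from (1) and (2). Throughout this section, assume that the scores satisfy (3) for each implication and (4) for each exclusion defining $\mathcal{Y}$, with a common $\delta\ge0$. Both equivalences follow because thresholding the scores anywhere in $[-\delta,\delta]$ gives a consistent labelling.

### 4.1 Prediction Equivalence

**Proposition 4** *For all $\mathbf{x}\in\mathcal{X}$ and $\varepsilon_1,\dots,\varepsilon_\ell\in[-\delta,\delta]$,*

$$\max_{\mathbf{y}\in\mathcal{Y}}\sum_k y_k\big(s_k(\mathbf{x})+\varepsilon_k\big)=\sum_k\max_{y_k\in\{0,1\}}y_k\big(s_k(\mathbf{x})+\varepsilon_k\big). \tag{9}$$

*Proof:* Set $\hat y_k=1$ exactly when $s_k(\mathbf{x})+\varepsilon_k\ge0$. This maximizes every summand, so it suffices to show $\hat{\mathbf{y}}\in\mathcal{Y}$. Since $|\varepsilon_k|\le\delta$,

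$$s_k(\mathbf{x})\ge\delta\quad\Rightarrow\quad\hat y_k=1\quad\Rightarrow\quad s_k(\mathbf{x})\ge-\delta.$$

Hence $\hat y_1=1$ forces $\hat y_2=1$ under (3), and forces $\hat y_2=0$ under (4). ∎

Taking every $\varepsilon_k=0$ decomposes (1), which is [5, Proposition 5].

### 4.2 Training Equivalence

**Proposition 5** ([5, Proposition 6]) *For any targets $\mathbf{t}_i\in\{0,1\}^\ell$, the loss (2) equals*

$$\sum_i\sum_k\ \max_{y_k\in\{0,1\}}\Big(\delta|y_k-t_{ik}|+(y_k-t_{ik})s_k(\mathbf{x}_i)\Big).$$

*Proof:* Fix $i$ and let $\varepsilon_k=(1-2t_{ik})\delta\in\{-\delta,\delta\}$. Since $|y-t|=(1-2t)(y-t)$ for $y,t\in\{0,1\}$, the $k$th summand in (2) is $(y_k-t_{ik})(s_k(\mathbf{x}_i)+\varepsilon_k)$. Apply (9) at $\mathbf{x}_i$, subtract the constant $\sum_k t_{ik}(s_k(\mathbf{x}_i)+\varepsilon_k)$ from both sides, and sum over $i$. ∎

## 5 Comparison of Proofs

**The original proof.** The argument in [5] first factors $\theta$ to express the scores through squared Euclidean distances. For implication, it splits into two cases according to the size of an inner product and applies Cauchy–Schwarz in one of them. Exclusion receives a separate calculation. The two equivalences are also proved separately, the second by going through eight combinations of relationship and target values. That enumeration assumes $\mathbf{t}_i\in\mathcal{Y}$, which Proposition 5 does not need.

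**The proof through balls.** The shortest alternative I know applies the familiar criteria for nested and disjoint balls, as used in [7, 9], to the seminorm $\sqrt q$. First set aside empty balls, and let $r_k=\sqrt{\gamma_k+\delta}$. Then (7) gives

$$(r_1+\sqrt D)^2\le r_1^2+(1+\alpha)D\le\gamma_2-\delta,$$

while (8) gives

$$(r_1+r_2)^2\le2(r_1^2+r_2^2)<D.$$

In each case the triangle inequality for $\sqrt q$ finishes the argument.

This route is also brief on the page, but it takes the triangle inequality as given. The usual proof of that inequality starts from $q(z+\lambda w)\ge0$, optimizes over $\lambda$ to obtain Cauchy–Schwarz, and takes square roots. The two estimates above then serve only to remove those square roots again. Section 3 keeps the first step and omits the rest, because a suitable $\lambda$ can be read off the constraints and does not depend on $\mathbf{x}$. Table 1 summarizes the difference.

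| | Original [5] | Through balls | This note |
|---|---|---|---|
| Facts taken as given | factorization of $\theta$, Cauchy–Schwarz | triangle inequality for $\sqrt q$ | definition of $\theta\succeq0$ |
| Norms or square roots | yes | yes | no |
| Case distinctions | size of an inner product | empty balls | none |

Table 1: Ingredients of three proofs of the embedding theorems.

**Strength of the conclusions.** The proofs in Section 3 allow singular $\theta$, $D=0$, and offsets $\gamma_k$ of either sign without special treatment. They also give more than (3) and (4). Under (7) and (8) respectively, every input satisfies

$$s_2(\mathbf{x})-\delta\ \ge\ \left(1+\tfrac2\alpha\right)\big(s_1(\mathbf{x})+\delta\big)\qquad\text{and}\qquad s_1(\mathbf{x})+s_2(\mathbf{x})<-2\delta .$$

## 6 Conclusion

The implication and exclusion theorems of Mirzazadeh et al. follow from the instances $\lambda=-\alpha/2$ and $\lambda=1/2$ of one inequality, which says only that a semidefinite form is nonnegative along a line. Their prediction and training equivalences are likewise two instances of one statement about thresholds. Other values of $\lambda$ give further linear constraints. For example, by (6), exclusion holds whenever $\lambda(1-\lambda)D>(1-\lambda)\gamma_1+\lambda\gamma_2+\delta$ for some $\lambda\in[0,1]$. Whether choosing $\lambda$ separately for each pair of labels improves accuracy is an empirical question not examined here.
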